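# Localized D-learning to estimate optimal individual treatment rules from discrete outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a randomized trial with an additive outcome model, D-learning estimates the optimal individual treatment rule without modeling the main effect. We determine what the main effect costs when the outcome is recorded on a $q$-point scale. We consider two arms and a cumulative logit, probit or extreme value model with known cutpoints. The number $p$ of covariates is fixed, their density is unknown and bounded above and below, and the main effect has Hölder smoothness $\gamma>0$. For a linear interaction with slope bounded away from zero and an interior decision boundary, the minimax value reduction is $n^{-\kappa+o(1)}$, where
$$\kappa=\min\Big\{1,\ \frac23+\frac{4(q-1)\gamma}{3p}\Big\}.$$
The rate $1/n$ is attainable exactly when $\gamma\ge p/\{4(q-1)\}$, so merging outcome levels can change the rate of learning. Below this threshold, the rule can be learned polynomially faster than the interaction. We also find the minimax exponent for Hölder interactions that increase in one covariate with derivative bounded away from zero. The upper bounds are attained by a localized form of D-learning.

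**Keywords and phrases:** Precision medicine, ordinal outcomes, minimax rates, higher-order orthogonality, rough design.

## 1. Introduction

An individual treatment rule (ITR) chooses a treatment from a patient's covariates. Model-based methods estimate it by predicting the outcome [17], and classification-based methods search for it directly [23]. Qi and Liu [16] proposed D-learning to obtain the advantages of both. Their method, like the modified covariate method [20], rests on a cancellation. Suppose that
$$R^*=m(X)+A\delta(X)+W, \tag{1.1}$$
with a randomized treatment $A=\pm1$ and independent noise $W$. Then $\mathbf E[AR^*|X]=\delta(X)$, so the optimal rule $\operatorname{sign}(\delta)$ can be learned by regression, however irregular the main effect $m$ may be.

Many clinical outcomes are recorded only as a response, a grade or a score. Qi and Liu named binary outcomes as a direction for further work, and logistic versions of direct learning appear in [15, 20]. For such outcomes the cancellation fails, because an omitted main effect distorts the treatment contrast even under randomization [5]. The contrast keeps its sign, but its size now depends on $m$. How much must then be known about the main effect in order to learn the rule?

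We answer this question for Hölder main effects, a known cumulative link model, and an unknown covariate density that is bounded above and below. Let the outcome have $q$ levels, and put $k=2(q-1)$. Under the nondegeneracy conditions of Section 2, the minimax exponents of the value reduction are
$$\min\Big\{1,\ \frac23\Big(1+\frac{k\gamma}{p}\Big)\Big\}
\quad\text{and}\quad
\min\Big\{\frac{2s}{2s+p},\ \frac{2s}{3s+p-1}\Big(1+\frac{k\gamma}{p}\Big)\Big\}$$
for linear and for $s$-smooth interactions, respectively. Each formula starts at the rate of direct search as $\gamma\downarrow0$ and ends at the rate of regression with a known main effect. In between, smoothness and outcome resolution enter only through their product.

Two constructions give these results. The first is an explicit score whose bias is the treatment effect multiplied by the $k$-th power of the error in the main effect. This bias is smallest for patients near the decision boundary, so we solve the score equation there. The second shows that a rough covariate density can conceal a small change in $\delta$ from almost all other patients.

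Section 2 describes the model, earlier methods and localized D-learning. Section 3 states the upper and lower bounds. Section 4 discusses their scope, and the appendix contains all proofs.

## 2. Direct learning from discrete outcomes

We observe $n$ independent copies of $(X,A,R)$. Here $X\in\mathcal X=[-1,1]^p$, the treatment $A$ is uniform on $\{1,-1\}$ and independent of $X$, and $R\in\{0,\dots,q-1\}$ with $q\ge2$. The outcome follows the cumulative link model [13]
$$\mathbf P(R\ge i\mid X,A)=F\big(m(X)+A\delta(X)-\alpha_i\big),\qquad i=1,\dots,q-1. \tag{2.1}$$
This is (1.1) recorded at the cutpoints $\alpha_1<\dots<\alpha_{q-1}$, with $F$ the distribution function of $-W$. Both $F$ and the cutpoints are known. For $q=2$, the cutpoint can be absorbed into $m$. Put
$$k=2(q-1),\qquad \theta_*=\min\{1,\ \min_i(\alpha_{i+1}-\alpha_i)/4\},$$
with $\theta_*=1$ if $q=2$.

Write $\mathbf x=(1,x^T)^T$, and write $|S|$ for the volume of a set $S$. The Hölder ball $\mathcal H(\gamma,M)$ consists of functions whose derivatives of order less than $\gamma$ are bounded by $M$, with those of the highest such order being $(\gamma+1-\lceil\gamma\rceil)$-Hölder with constant $M$. We assume the following throughout.

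(i) $F$ has a smooth positive density $g$. The function $\zeta=g'/g$ satisfies $\zeta'=P_*(\zeta)<0$, where $P_*$ is a polynomial of degree at most two with nonnegative quadratic coefficient.

(ii) The unknown density $f$ of $X$ satisfies $\underline f\le f\le\bar f$, where $0<\underline f<2^{-p}<\bar f$.

(iii) $m\in\mathcal H(\gamma,M)$, where $\gamma,M>0$.

Assumption (i) covers the probit, logit, complementary log-log and log-log links. For these, $P_*(z)$ equals $-1$, $(z^2-1)/2$, $z-1$ and $-z-1$, respectively.

Fix $B\ge4/\theta_*$. We study two classes of distributions.

- In $\mathcal P_{\rm lin}$, $\delta(x)=\beta_0+\boldsymbol\beta_1^Tx$, with $1/B\le\|\boldsymbol\beta_1\|\le B$ and $|\beta_0|\le\|\boldsymbol\beta_1\|/2$.
- In $\mathcal P_s$, where $s>1$, we have $\delta\in\mathcal H(s,B)$, $\partial\delta/\partial x_1\ge1/B$, and $\delta(-\frac12,x')\le0\le\delta(\frac12,x')$ for all $x'=(x_2,\dots,x_p)$.

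Positive constants $c,C$ depend only on the quantities defining the class, unless stated otherwise. We take $n$ to be large throughout.

The value $V(d)$ of a rule $d$ is the mean outcome when $A=d(X)$. The optimal rule is $d_0=\operatorname{sign}(\delta)$. By (2.1), $\mathbf E[AR|X]$ equals $\delta(X)$ times a factor in $[c,C]$. Hence
$$V(d_0)-V(d)=\mathbf E[AR\{d_0(X)-d(X)\}]\asymp\int_{\mathcal X}|\delta|\,\mathbb I(d\ne d_0)\,dx. \tag{2.2}$$

### 2.1. Previous related methods

Maximizing the empirical value uses nothing about $m$. Both classes satisfy the margin condition with exponent one, so this approach gives the rate $n^{-2/3}$ for linear boundaries [9, 10] and $n^{-2s/(3s+p-1)}$ for smooth ones [21]. The faster rates of plug-in classifiers [2] require a smooth regression function, which (2.1) does not have when $m$ is rough. Smoothed maximum score estimation [7] requires a smooth covariate density.

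Gao and Hastie [6] estimate a linear interaction on the link scale with an error that is quadratic in the nuisance error. With the usual nuisance rate $n^{-\gamma/(2\gamma+p)}$, their bound is parametric for $\gamma\ge p/2$. Higher-order influence functions [18, 19] and cross-fitting with undersmoothing [14] lower such thresholds to $p/4$ for quadratic problems. Kennedy et al. [8] obtain minimax rates for smooth additive treatment contrasts. These results concern estimation of an effect, which Theorem 2 shows can be harder than learning a rule.

Several of our ingredients have precedents. Higher-order orthogonal scores are developed in [4, 12, 22], and [4] notes that a finite outcome space limits their construction. Taylor expansions with products of independent estimators are used in [11]. Localization near a decision boundary is familiar from active learning [3].

### 2.2. Localized D-learning

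Let $\eta=m-\delta$ be the index in arm $-1$. Let $(\theta,t)$ be trial values of $(\delta(x),\eta(x))$, with $|\theta|\le\theta_*$. For $a=\pm1$ and $1\le i\le q-1$, define
$$y_{a,i}=t+(1+a)\theta-\alpha_i,\qquad
\omega_{a,i}=\frac{-\theta}{g(y_{a,i})\prod_{(a',i')\ne(a,i)}\{\zeta(y_{a,i})-\zeta(y_{a',i'})\}},$$
where $\omega_{a,i}$ is extended to $\theta=0$ by continuity. Our score is
$$\psi(\theta,t)=2\sum_{i=1}^{q-1}\omega_{A,i}\{\mathbb I(R\ge i)-F(y_{A,i})\}.$$

**Lemma 1.** *The score is smooth in $(\theta,t)$. Uniformly for $|\theta|\le\theta_*$ and $t$ in a fixed bounded set,*
$$\mathbf E[\psi(\theta,t)\mid X=x]=\Gamma\{\delta(x)-\theta\}+H,$$
*where $c\le\Gamma\le C$ and $|H|\le C|\theta|\,|t-\eta(x)|^k$.*

We estimate $\eta$ through $\mu=F(\eta-\alpha_1)$, which is the regression function of $Y=(1-A)\mathbb I(R\ge1)$. In $\mathcal P_s$ we first replace $\gamma$ by $\min(\gamma,s)$. This does not change the exponent in Theorem 3, and it ensures that $\mu\in\mathcal H(\gamma,C)$. Fix a smooth, compactly supported function $\chi$ that equals $\alpha_1+F^{-1}$ on the possible values of $\mu$. Then $\eta=\chi(\mu)$.

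Fix small disjoint closed balls $T_1,\dots,T_{D_0}\subset\mathcal X$ such that, for any choice of one point from each ball, interpolation by polynomials of degree less than $\gamma$ has a unique solution. Given $N$ observations, let $r(x)$ be the smallest $r\in\{1,\frac12,\frac14,\dots\}$ with $r\ge N^{-1/p}$ such that every set $x+r(T_j-x)$ contains a covariate. Take the first observation in each set, interpolate their $Y$ values, and evaluate at $x$. If there is no such $r$, return zero and put $r(x)=2$. We call this the *interpolation estimator*.

Let $J=\lceil p/\gamma\rceil$, and split the data into $J+3$ folds of size $n_0=\lfloor n/(J+3)\rfloor$. The first $J$ folds give interpolation estimators $\hat\mu_1,\dots,\hat\mu_J$. The next gives $\tilde\mu$, the average of $\lfloor\sqrt{n_0}\rfloor$ interpolation estimators computed on disjoint subsamples of that size. Define
$$\hat\psi(\theta)=\sum_{j=0}^J\frac1{j!}\,\frac{\partial^j\psi(\theta,\chi(u))}{\partial u^j}\bigg|_{u=\tilde\mu(X)}\ \prod_{l=1}^j\{\hat\mu_l(X)-\tilde\mu(X)\}. \tag{2.3}$$
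The $\hat\mu_l$ have small bias but are not consistent. The products in (2.3) prevent their variance from becoming a bias in the score.

A further fold gives a pilot rule. The pilot determines a slab around its boundary, a set $S$ in that slab, and a basis $Z$ with $\|Z\|\le C_Z$, as described below. On the last fold we compute
$$\Psi_n(v)=\frac1{n_0|S|}\sum_{i:X_i\in S}Z(X_i)\,\hat\psi_i\big(v^TZ(X_i)\big),\qquad
\hat v\in\underset{\|v\|\le\theta_*/C_Z}{\operatorname{argmin}}\|\Psi_n(v)\|. \tag{2.4}$$
The final rule $\hat d_n$ equals $\operatorname{sign}(\hat v^TZ)$ in the slab and follows the pilot elsewhere.

#### 2.2.1. Linear decision rules

Take a $1/n$-net of the vectors $u=(u_0,\mathbf u_1)$ with $|u_0|\le\frac12$ and $\|\mathbf u_1\|=1$. The pilot $\tilde u$ maximizes $\sum_iA_iR_i\operatorname{sign}(u^T\mathbf X_i)$ over this net. Let $x^\perp$ denote orthonormal coordinates of $x$ perpendicular to $\tilde{\mathbf u}_1$. For $b\le\frac14$, the slab is $\{x\in\mathcal X:|\tilde u^T\mathbf x|\le b\}$, and
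$$S=\{|\tilde u^T\mathbf x|\le b,\ \|x^\perp\|\le\tfrac12\}\subset\mathcal X,\qquad Z=(1,\ \tilde u^T\mathbf x/b,\ x^\perp).$$

#### 2.2.2. Nonlinear decision rules

Partition $\mathcal X$ into columns $[-1,1]\times Q$, where $Q$ is a cube with side $w$ and center $x_Q$. There is a single column if $p=1$. We treat each column separately.

Take a $1/n$-net, in the supremum norm, of the polynomials $P(x')$ of degree less than $s$ with $|P|\le\frac34$ on $Q$. The pilot $\tilde P$ maximizes $\sum_iA_iR_i\operatorname{sign}(X_{i1}-P(X_i'))$, where the sum is over the column. Both the slab and $S$ are the part of the column where $|x_1-\tilde P(x')|\le b$. The basis $Z$ consists of the monomials of degree at most $s^2$ in
$$z=\big(\{x_1-\tilde P(x')\}/b,\ 2(x'-x_Q)/w\big)\in[-1,1]^p.$$

### 2.3. Tuning parameter selection

A narrower slab has less bias and fewer patients. For linear rules we take, with a small constant $b_1>0$,
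$$\nu=\min\{k\gamma/p,\ 1/2\},\qquad b=b_1n^{-(1-2\nu)/3}. \tag{2.5}$$
For nonlinear rules we take, with $2/w$ an integer,
$$\nu=\min\Big\{\frac{k\gamma}p,\ \frac{s-1}{2s+p}\Big\},\qquad w\asymp n^{-(1+\nu)/(3s+p-1)},\qquad b=w^sn^{\nu}. \tag{2.6}$$

## 3. Theoretical properties of localized D-learning

Define the minimax value reduction by
$$\mathfrak R_n(\mathcal P)=\inf_{\hat d}\sup_{P\in\mathcal P}\mathbf E_P[V(d_0)-V(\hat d)],$$
where the infimum is over all estimated rules.

### 3.1. Value reduction bounds under linear decision rules

**Theorem 1.** *Assume (i)–(iii), and let $\kappa=\min\{1,\frac23(1+k\gamma/p)\}$. For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for all large $n$,*
$$c_\varepsilon n^{-\kappa-\varepsilon}\le\mathfrak R_n(\mathcal P_{\rm lin})\le Cn^{-\kappa}.$$
*Localized D-learning with (2.5) attains the upper bound. Moreover, $\mathfrak R_n(\mathcal P_{\rm lin})\asymp1/n$ if and only if $\gamma\ge p/\{4(q-1)\}$.*

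**Remark 1.** Take a Lipschitz main effect and $p=20$. For $q=2,\dots,6$, the exponents are $\frac{11}{15},\frac{12}{15},\frac{13}{15},\frac{14}{15}$ and $1$. Dichotomizing a six-level outcome therefore costs a power of $n$ here, whatever method is used. The smoothness threshold tends to zero as $q$ grows, in agreement with the fact that D-learning needs no smoothness of $m$ when $R^*$ itself is observed.

The analyses in [16, 17] bound the value reduction by the error in estimating a regression function. The next result shows that bounding it by the squared error in $\delta$ cannot give the optimal exponent.

**Theorem 2.** *Assume (i)–(iii) and $\gamma<p/\{4(q-1)\}$. For $\boldsymbol\beta=(\beta_0,\boldsymbol\beta_1)$ and all large $n$,*
$$\inf_{\hat{\boldsymbol\beta}}\sup_{P\in\mathcal P_{\rm lin}}\mathbf E_P\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|^2\ge c\,n^{-4k\gamma/(p+2k\gamma)}.$$

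**Remark 2.** With $\nu=k\gamma/p<\frac12$, this exponent is smaller than $\kappa$ by $2(1-\nu)(1-2\nu)/\{3(1+2\nu)\}>0$. As $\gamma\downarrow0$ it tends to zero, whereas $\kappa$ tends to $2/3$.

### 3.2. Value reduction bounds under nonlinear decision rules

**Theorem 3.** *Assume (i)–(iii) and $s>1$, and let*
$$\kappa_s=\min\Big\{\frac{2s}{2s+p},\ \frac{2s(1+k\gamma/p)}{3s+p-1}\Big\}.$$
*For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for all large $n$,*
$$c_\varepsilon n^{-\kappa_s-\varepsilon}\le\mathfrak R_n(\mathcal P_s)\le Cn^{-\kappa_s}.$$
*Localized D-learning with (2.6) attains the upper bound. Moreover, $\mathfrak R_n(\mathcal P_s)\asymp n^{-2s/(2s+p)}$ if and only if $k\gamma/p\ge(s-1)/(2s+p)$.*

For normal noise, the noise level need not be known.

**Corollary 3.1.** *The rates in Theorems 1 and 3 remain valid when $F=\Phi(\cdot/\sigma)$, with known cutpoints and unknown $\sigma\in[1/B,B]$.*

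### 3.3. Information carried by patients away from the boundary

The lower bounds below the thresholds all follow from one comparison. Let $\tau=2/B$ and $\delta^\circ(x)=\tau x_1$. Fix integers $L,K\ge1$ and a number $\varepsilon>0$. Choose
$$0\le u_0<\dots<u_L,\quad u_L\ge1,\qquad r_1^p\le n^{-1-\varepsilon},\quad 0<r_{l+1}\le r_l/3.$$
For $1\le l\le L$, *layer $l$* is $\{x\in\mathcal X:u_{l-1}<|x_1|\le u_l\}$. Put $e(x)=1$ where $|x_1|\le u_0$, and $e(x)=nr_l^p$ on layer $l$.

**Theorem 4.** *Assume (i). There are $c_*,C>0$, which also depend on $L,K,\varepsilon$, such that the following holds for large $n$. Let $\mathcal F$ be a family of interactions bounded by one, with at most $K$ distinct restrictions to any axis-parallel cube of side $r_1$. Suppose that every $\delta\in\mathcal F$ satisfies*
$$|\delta(x)-\delta^\circ(x)|\le c_*|x_1|\,r_l^{k\gamma}\quad\text{on layer } l,\qquad l=1,\dots,L. \tag{3.1}$$
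*Then for each $\delta\in\mathcal F$ there is a prior on pairs $(f,m)$ satisfying (ii) and (iii), such that the resulting laws $\mathbb P_\delta$ of the data obey*
$$\operatorname{TV}(\mathbb P_\delta,\mathbb P_{\delta'})\le\frac Cn+C\Big\{n\int e(x)\{\delta(x)-\delta'(x)\}^2dx\Big\}^{1/2},\qquad\delta,\delta'\in\mathcal F. \tag{3.2}$$

**Remark 3.** With a known main effect, the corresponding bound has $e\equiv1$. Here only a fraction of order $nr_l^p$ of the patients in layer $l$ is informative. Priors built from random bumps are standard [8, 19], and Aronow and Lopatto [1] exploit a rough design density to obtain lower bounds for variance estimation. Our construction works at several scales at once and matches the entire outcome distribution in both arms.

## 4. Discussion

In model (2.1), the main effect limits how fast a rule can be learned exactly when it is rough relative to the resolution of the outcome. In that regime, an optimal procedure uses direct search to locate the relevant patients and a model-based score to refine the boundary among them.

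The results have several limitations. Below the thresholds they identify the exponent but leave a possible subpolynomial factor. The lower bounds there use an unknown rough density, and faster rates may be possible when the density is known or smooth. The estimator uses the constants defining the class, and we have not studied it numerically. Unknown cutpoints for general links, adaptation to smoothness, and growing $p$ are not covered.

## 5. Appendix

### 5.1. Proofs of the upper bounds

#### Proof of Lemma 1

By (i),
$$g^{(j)}=g\,P_j(\zeta),\qquad P_0=1,\quad P_{j+1}(z)=zP_j(z)+P_*(z)P_j'(z). \tag{5.1}$$
The quadratic coefficient of $P_*$ is nonnegative, so $P_j$ has degree exactly $j$.

Consider the product in the denominator of $\omega_{a,i}$. The factor with $i'=i$ is $-a\theta$ times a smooth positive function. For each $i'\ne i$, the two factors are nonzero and have the same sign, because $|\theta|\le\theta_*$. Thus $a\omega_{a,i}$ is smooth and positive. Also, $\omega_{1,i}=-\omega_{-1,i}$ at $\theta=0$.

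Write $\eta=\eta(x)$, $\delta=\delta(x)$ and $u=\eta-t$. The conditional mean of $\psi$ is
$$\sum_i\omega_{1,i}\{F(\eta+2\delta-\alpha_i)-F(\eta+2\theta-\alpha_i)\}+H,$$
where
$$H=\sum_{a,i}\omega_{a,i}\{F(y_{a,i}+u)-F(y_{a,i})\}.$$
The first sum is $\Gamma(\delta-\theta)$ by the mean value theorem.

For $1\le j\le k-1$, (5.1) shows that $\partial_u^jH$ at $u=0$ equals $-\theta$ times the divided difference of $P_{j-1}$ at the $k$ nodes $\zeta(y_{a,i})$. This is zero, since $\deg P_{j-1}\le k-2$. Moreover, $H$ vanishes identically at $\theta=0$, so $|\partial_u^kH|\le C|\theta|$. Taylor's theorem completes the proof. □

#### Three auxiliary lemmas

**Lemma 2.** *The estimators $\hat\mu_l$ and $\tilde\mu$ are bounded by a constant. With $\bar\mu=\mathbf E\hat\mu_1$, uniformly in $x$,*
$$|\bar\mu(x)-\mu(x)|\le Cn^{-\gamma/p},\qquad \mathbf E|\tilde\mu(x)-\bar\mu(x)|^{2J+2}\le C/n.$$
*For any nonrandom $S\subset\mathcal X$ and measurable $\phi$ with $|\phi|\le1$,*
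$$\operatorname{Var}\int_S\phi\big(x,\hat\mu_1(x),\dots,\hat\mu_J(x)\big)dx\le C|S|/n. \tag{5.2}$$

*Proof.* The interpolation weights are bounded, by compactness and affine invariance. By (ii), a radius $r$ fails with probability at most $D_0\exp(-cNr^p)$. Hence
$$\mathbf P(r(x)\ge t)\le C\exp(-cNt^p),\qquad t>0. \tag{5.3}$$
Interpolation reproduces the Taylor polynomial of $\mu$. Given the covariates, the bias is therefore at most $Cr(x)^\gamma$, and by (5.3) the overall bias is $O(N^{-\gamma/p})$.

The estimator $\tilde\mu(x)$ is an average of order $\sqrt n$ bounded independent variables. Its $L^{2J+2}$ distance from $\bar\mu(x)$ is thus $O(n^{-1/4}+n^{-\gamma/(2p)})$. The moment bound follows because $J\ge\max(1,p/\gamma)$.

For (5.2), let $r_{-i}(x)$ be the radius computed after deleting observation $i$ from its fold. Deletion can change the estimate at $x$ only if $\|X_i-x\|_\infty\le2r_{-i}(x)$. Given $X_i=y$, Minkowski's inequality and (5.3) bound the $L^2$ norm of the change in the integral by
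$$C\int_S\exp(-cn\|x-y\|_\infty^p)\,dx.$$
This function of $y$ is at most $C/n$ and has integral at most $C|S|/n$. The mean squared change is therefore at most $C|S|/n^2$. Summing over $i$ and applying the Efron–Stein inequality gives (5.2). □

**Lemma 3.** *Let $S$ and $Z:S\to\mathbb R^D$ be nonrandom, with $D$ fixed, $|S|>0$, $\|Z\|\le C_Z$ and $\int_SZZ^T\succeq c|S|I$. Suppose that $|\delta|\le b$ and $|\delta-v_0^TZ|\le\Delta$ on $S$, where $b+\Delta$ is below a sufficiently small constant. Then the estimator (2.4) satisfies*
$$\mathbf E\|\hat v-v_0\|^2\le C\Big\{\frac1{n|S|}+b^2n^{-2k\gamma/p}+\Delta^2\Big\}.$$

*Proof.* The condition on $\int_SZZ^T$ gives $\|v_0\|\le C(b+\Delta)$, so $v_0$ is feasible in (2.4). Define
$$\Psi(v)=|S|^{-1}\mathbf E\big[\mathbb I(X\in S)\,Z\,\psi\big(v^TZ,\chi(\bar\mu(X))\big)\big].$$
For fixed $v$, we bound $\Psi_n(v)-\Psi(v)$ in three steps.

1. Given the nuisance estimators, each coordinate of $\Psi_n(v)$ has variance $O(1/(n|S|))$.
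2. Given only $\tilde\mu$, the conditional mean from step 1 has variance $O(1/(n|S|))$, by (5.2).
3. Averaging (2.3) over the independent $\hat\mu_l$ gives the Taylor polynomial of $\psi(\theta,\chi(\cdot))$ about $\tilde\mu$, evaluated at $\bar\mu$. So $\mathbf E[\Psi_n(v)|\tilde\mu]$ differs from $\Psi(v)$ by at most $C|S|^{-1}\int_S|\tilde\mu-\bar\mu|^{J+1}$. By Lemma 2, this has second moment $O(1/n)$.

The same argument applies to every derivative in $v$ of order at most $D$. Sobolev's inequality on the fixed ball in (2.4) then gives
$$\mathbf E\sup_v\|\Psi_n(v)-\Psi(v)\|^2\le C/(n|S|). \tag{5.4}$$

Lemma 2 gives $|\chi(\bar\mu)-\eta|\le Cn^{-\gamma/p}$. Hence, by Lemma 1,
$$\Psi(v)=\Sigma(v)(v_0-v)+O\big(\Delta+n^{-k\gamma/p}(b+\|v-v_0\|)\big),$$
where $\Sigma(v)=|S|^{-1}\int_S\Gamma ZZ^Tf\succeq cI$. For large $n$, the first term absorbs the last part of the remainder. Finally, the definition of $\hat v$ gives
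$$\|\Psi(\hat v)\|\le\|\Psi(v_0)\|+2\sup_v\|\Psi_n(v)-\Psi(v)\|.$$
Together with (5.4), this proves the lemma. □

**Lemma 4.** *Let $\mathcal C\subset\mathcal X$ satisfy $|\{x\in\mathcal C:|\delta|\le t\}|\le Cat$ for all $t>0$, and suppose that $\lambda=\log n/(na)\le1$. Put*
$$\mathcal L(d)=a^{-1}\int_{\mathcal C}|\delta|\,\mathbb I(d\ne d_0)\,dx.$$
*Then every rule satisfies $|\mathcal C\cap\{d\ne d_0\}|\le Ca\sqrt{\mathcal L(d)}$. If $\tilde d$ maximizes $\sum_{X_i\in\mathcal C}A_iR_id(X_i)$ on one fold over at most $n^C$ rules, then with probability at least $1-n^{-2}$,*
$$\mathcal L(\tilde d)\le C\{\min_d\mathcal L(d)+\lambda^{2/3}\}.$$

*Proof.* The volume of disagreement is at most $Cat+a\mathcal L(d)/t$. Optimizing over $t$ gives the first claim.

The bounded variable $AR(d_0-d)(X)\mathbb I(X\in\mathcal C)$ therefore has variance at most $Ca\sqrt{\mathcal L(d)}$, and its mean is of order $a\mathcal L(d)$. By Bernstein's inequality and a union bound, with the stated probability all the sample means have error at most $Ca\{\mathcal L(d)^{1/4}\lambda^{1/2}+\lambda\}$. By Young's inequality, this is at most half the mean plus $Ca\lambda^{2/3}$. Comparing $\tilde d$ with the minimizer of $\mathcal L$ finishes the proof. □

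#### Proof of the upper bound in Theorem 1

Let $u^*=\boldsymbol\beta/\|\boldsymbol\beta_1\|$. We first show that, for any normalized $u$, the rules defined by $u$ and $u^*$ disagree on a volume of at least $c\|u-u^*\|$.

Put $t=u^{*T}\mathbf x$, and let $y$ be orthonormal coordinates perpendicular to $\mathbf u_1^*$. The cylinder $\{|t|\le\frac14,\|y\|\le\frac12\}$ lies in $\mathcal X$. Write $u^T\mathbf x=\lambda t+\ell(y)$, where $\ell$ is affine and $\lambda^2+\|\nabla\ell\|^2=1$.

If $\lambda\le0$, the rules disagree on at least half of the cylinder. If $\lambda>0$, then for each $y$ they disagree on an interval of length at least $\min\{\frac14,|\ell(y)|\}\ge c|\ell(y)|$. The integral of $|\ell|$ controls its coefficients, and $1-\lambda\le\|\nabla\ell\|$. This proves the claim.

Apply Lemma 4 with $\mathcal C=\mathcal X$ and $a=1$. Outside an event of probability $n^{-2}$,
$$\|\tilde u-u^*\|\le C(\log n/n)^{1/3}=o(b).$$
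Condition on such a pilot. It is correct outside the slab, and $|\delta|\le2Bb$ inside. Lemma 3 applies with $\Delta=0$ and $|S|\asymp b$.

The basis $Z$ is bounded on the whole slab, so an error of $\hat d_n$ at $x$ implies $|\delta(x)|\le C\|\hat v-v_0\|$. By (2.2) and (2.5),
$$\mathbf E[V(d_0)-V(\hat d_n)]\le C\{(nb)^{-1}+b^2n^{-2\nu}+n^{-2}\}\le Cn^{-2(1+\nu)/3}=Cn^{-\kappa}.\qquad\square$$

#### Proof of the upper bound in Theorem 3

By the implicit function theorem, the boundary is a graph $x_1=\phi(x')$ with $\phi\in\mathcal H(s,C)$ and $|\phi|\le\frac12$. Also, $|\delta|\asymp|x_1-\phi(x')|$. The choices (2.6) give
$$b\le Cw,\qquad (nbw^{p-1})^{-1}\asymp w^{2s}=b^2n^{-2\nu}.$$

Apply Lemma 4 to a column, with $a=w^{p-1}$. The loss of the rule with boundary $P$ is of order $|Q|^{-1}\int_Q(P-\phi)^2$. The Taylor polynomial of $\phi$ has error $O(w^s)$, and norms on polynomials of bounded degree are equivalent. Hence, with probability at least $1-n^{-2}$,
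$$\sup_Q|\tilde P-\phi|\le C\{w^s+(bw^{2s}\log n)^{1/3}\}=o(b).$$

On this event the pilot is correct in the rest of the column, $|\delta|\le Cb$ on $S$, and $S$ has diameter $O(w)$. The Taylor polynomial of $\delta$ has error $O(w^s)$ on $S$, and its degree in $z$ is at most $s^2$. The map $x\mapsto z$ has constant Jacobian, so $\int_SZZ^T\succeq c|S|I$.

Lemma 3 now gives $\mathbf E\sup_S|\hat v^TZ-\delta|^2\le Cw^{2s}$. Each column therefore contributes at most $Cw^{p-1}(w^{2s}+n^{-2})$ to the expectation of (2.2). The total is $O(w^{2s})=O(n^{-\kappa_s})$. □

#### Proof of Corollary 3.1

The lower bounds follow by restricting to $\sigma=1$. For $q=2$, the upper bounds follow by absorbing $\sigma$ into $m$ and $\delta$.

For $q\ge3$, reserve half of the data to estimate $\sigma$. Let $\mu^{(i)}$ be the regression function of $Y^{(i)}=(1-A)\mathbb I(R\ge i)$. Then
$$\frac{\alpha_2-\alpha_1}{\sigma}=\mathbf E\,\Phi^{-1}(\mu^{(1)}(X))-\mathbf E\,\Phi^{-1}(\mu^{(2)}(X)).$$
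Let $\chi_0$ be a smooth, compactly supported function equal to $\Phi^{-1}$ on the relevant range. The function $\chi_0(u)+\chi_0'(u)(Y^{(i)}-u)$ has conditional mean $\chi_0(\mu^{(i)})+O(|u-\mu^{(i)}|^2)$. Apply the construction (2.3) to this function and average over a fresh fold.

By steps 1–3 in Lemma 3, the error is a nonrandom $O(n^{-2\gamma/p})$ plus a term with second moment $O(1/n)$. Solve for $1/\sigma$ and truncate to $[1/B,B]$. The resulting $\hat\sigma$ satisfies
$$\mathbf E|\hat\sigma-\sigma|^k\le C(n^{-2k\gamma/p}+n^{-1}),$$
and $|\hat\sigma-\sigma|$ exceeds any fixed positive constant with probability $O(1/n)$.

Write $F_\sigma=\Phi(\cdot/\sigma)$, and run the method on the other half of the data with link $F_{\hat\sigma}$. The remainder in Lemma 1 becomes
$$H=\sum_{a,i}\omega_{a,i}\{F_\sigma(y_{a,i}+u)-F_{\hat\sigma}(y_{a,i})\}.$$
It still vanishes at $\theta=0$. Since $\partial F_\sigma/\partial\sigma^2=F_\sigma''/2$, the derivative $\partial_u^j\partial_{\sigma^2}^lH$ vanishes at $(0,\hat\sigma^2)$ whenever $j+2l<k$. Thus
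$$|H|\le C|\theta|\big(|u|^k+|\hat\sigma-\sigma|^{k/2}\big).$$

In Lemma 3 we now have $|u|\le C(n^{-\gamma/p}+|\hat\sigma-\sigma|)$. When $|\hat\sigma-\sigma|$ is below a small constant, that lemma therefore holds with $n^{-2k\gamma/p}+|\hat\sigma-\sigma|^k$ in place of $n^{-2k\gamma/p}$. Averaging over $\hat\sigma$ gives the same upper bounds. □

### 5.2. Proofs of the lower bounds

The first step is to imitate a change in the interaction by reweighting a small random perturbation of the main effect.

**Lemma 5.** *There are $t_*,C>0$ with the following property. Let $0<|\theta|\le\theta_*$, $|t_0|\le t_*$ and $0<\rho\le t_*$. Let $\xi$ be uniform on $\{0,\dots,k\}$, let $T$ be independent of $\xi$ with $|T|\le t_*$, and put $\tilde m=t_0+\rho\xi+T$. For every $\theta'$ there is a unique function $G$ on $\{0,\dots,k\}$ such that $\mathbf EG(\xi)=0$ and*
$$\mathbf E\big[\{1+G(\xi)\}F(\tilde m+a\theta-\alpha_i)\big]=\mathbf E\,F(\tilde m+a\theta'-\alpha_i)\quad\text{for all }a,i. \tag{5.5}$$
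*It satisfies $|G|\le C|\theta-\theta'|/(|\theta|\rho^k)$.*

*Proof.* Let $\mathbf h_\theta(t)\in\mathbb R^{k+1}$ have entries
$$1,\qquad F(t-\theta-\alpha_i),\qquad \{F(t+\theta-\alpha_i)-F(t-\theta-\alpha_i)\}/\theta,\qquad 1\le i\le q-1.$$
This vector extends smoothly to $\theta=0$.

The matrix with columns $\mathbf h_\theta^{(j)}(0)/j!$, $0\le j\le k$, is invertible for every $|\theta|\le\theta_*$. Indeed, a null vector $\lambda$ must have $\lambda_0=0$. By (5.1), the polynomial $\sum_{j\ge1}\lambda_jP_{j-1}/j!$ then vanishes at the $k$ points $\zeta(\pm\theta-\alpha_i)$, counted twice when $\theta=0$. Its degree is less than $k$, so $\lambda=0$. By compactness, the inverses are uniformly bounded.

Put $\bar{\mathbf h}=\mathbf E\,\mathbf h_\theta(\cdot+T)$. Its divided difference at $t_0,t_0+\rho,\dots,t_0+j\rho$ is within $Ct_*$ of $\mathbf h_\theta^{(j)}(0)/j!$. For small $t_*$, these $k+1$ divided differences therefore also form a matrix with bounded inverse. Their coefficients are $O(\rho^{-k})$. Hence every $y\in\mathbb R^{k+1}$ has a unique representation
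$$y=\mathbf E[G(\xi)\bar{\mathbf h}(t_0+\rho\xi)],\qquad |G|\le C\|y\|\rho^{-k}.$$
The required identities prescribe a vector $y$ with first entry zero and norm at most $C|\theta-\theta'|/|\theta|$. □

#### Proof of Theorem 4

*Step 1: the main effect.* For each $l$, take a grid of half-open cubes of side $r_l$, and keep those that meet layer $l$. Index all the kept cubes by $j$, writing $Q_j$ for the cube and $l(j)$ for its layer. Let $O_j$ be the intersection of $Q_j$ with that layer, and let $Q_j^+$ be the concentric cube with three times the side. The sets $O_j$ partition the layers, and any point lies in at most $3^pL$ of the $Q_j^+$.

Let $\varphi_j$ be a rescaled copy of a fixed smooth bump, equal to one on $Q_j$ and supported in $Q_j^+$. For independent $\xi_j$ uniform on $\{0,\dots,k\}$, put
$$m_\xi=\sum_j\rho_j\xi_j\varphi_j,\qquad \rho_j=c_1r_{l(j)}^{\gamma}.$$
The contribution of layer $l$ has $i$-th derivatives of size $O(c_1r_l^{\gamma-i})$. So $m_\xi\in\mathcal H(\gamma,M)$ for a small constant $c_1$.

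For $x\in O_j$, write $m_\xi(x)=t_0+\rho_j\xi_j+T$. Here $T$ collects the bumps from layers $l>l(j)$, and $t_0$ collects the remaining bumps other than $j$. All three terms are uniformly $o(1)$. Apply Lemma 5, conditionally on $t_0$, with $\theta=\delta(x)$ and $\theta'=\delta^\circ(x)$. Denote the resulting $G(\xi_j)$ by $G_\delta(x,\xi)$.

If $c_*\le\tau/2$, then (3.1) gives $\tau|x_1|/2\le|\delta(x)|\le\theta_*$. Consequently,
$$|G_\delta(x,\xi)|\le Cc_*.$$

Let $\mathcal G_j$ be the set of functions $G_\delta(\cdot,\xi)\mathbb I_{O_j}$ as $\delta$ and $\xi$ vary. Such a function is determined by the restriction of $\delta$ to $Q_j$ and by those $\xi_{j'}$ for which $l(j')\le l(j)$ and $Q_{j'}^+$ meets $Q_j$. The finer bumps enter only through their distribution. The cardinality $K_j$ of $\mathcal G_j$ is therefore at most $K(k+1)^{4^pL}$.

*Step 2: the density.* Let $N_0=\max\{2,\lceil2/\varepsilon\rceil\}$, and let $\Lambda$ be uniform on $[1,1+c_2]$ for a small constant $c_2$. Choose a function $\vartheta$ with $|\vartheta|\le\frac12$ such that
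$$\mathbf E[\vartheta(\Lambda)\Lambda]=\iota\,\mathbf E\Lambda\ \text{ for some }\iota>0,\qquad
\mathbf E[\vartheta(\Lambda)\Lambda^N]=0\ \text{ for }2\le N\le N_0. \tag{5.6}$$
A small multiple of the residual of $\Lambda$ after projection on $\Lambda^2,\dots,\Lambda^{N_0}$ has these properties.

For each $j$, draw a copy $\Lambda_j$ of $\Lambda$, a uniform sign $U_j$, and a uniform element $G_j$ of $\mathcal G_j$. All these variables and $\xi$ are independent. Call their joint law $\Pi_0$. Put
$$f_j(x)=\begin{cases}\Lambda_j\{1+U_jK_jG_j(x)/\iota\},&x\in Q_j^+,\\ 1,&\text{otherwise},\end{cases}
\qquad \tilde f=\prod_jf_j,\qquad f=\frac{\tilde f}{\int_{\mathcal X}\tilde f}.$$
At most $3^pL$ factors differ from one at any point. Choosing first $c_2$ and then $c_*$ small therefore ensures (ii).

The prior for $\delta$ has density, with respect to $\Pi_0$, proportional to
$$\Big(\int_{\mathcal X}\tilde f\Big)^n\prod_j\Big[1+U_j\vartheta(\Lambda_j)\,\mathbb I\{G_j=G_\delta(\cdot,\xi)\mathbb I_{O_j}\}\Big]. \tag{5.7}$$
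This is positive. Its first factor cancels the normalization in the covariate likelihood $\prod_if(x_i)$.

*Step 3: integrating out the density.* Let $N_j$ be the number of covariates in $Q_j^+$, and let $\mathcal E=\{\max_jN_j\le N_0\}$. Under any density satisfying (ii),
$$\mathbf P(\mathcal E^c)\le\sum_lCr_l^{-p}(Cnr_l^p)^{N_0+1}\le Cn^{1-\varepsilon N_0}\le C/n. \tag{5.8}$$
Call patient $i$ *masked* if $x_i\in O_j$ for some $j$ with $N_j=1$. Call the other patients *exposed*.

Fix $\xi$ and covariates in $\mathcal E$. After the cancellation, the product of (5.7) and the covariate likelihood factorizes over $j$. Put $I_j=\mathbf E_{\Pi_0}\prod_if_j(x_i)$, which depends on neither $\xi$ nor $\delta$. We integrate the $j$-th factor over $(\Lambda_j,U_j,G_j)$.

- If $N_j=0$, the result is $I_j$, because $\mathbf EU_j=0$.
- If $2\le N_j\le N_0$, the result is $I_j$, by (5.6).
- If $Q_j^+$ contains only $x_i$, then $I_j=\mathbf E\Lambda$. The indicator in (5.7) has probability $1/K_j$, so the result is $I_j\{1+G_\delta(x_i,\xi)\mathbb I(x_i\in O_j)\}$.

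Let $\pi(y|t)$ be the probability of outcome $y$ in (2.1) when $m+A\delta=t$. On $\mathcal E$, the density of $\mathbb P_\delta$ at $(x_i,a_i,y_i)_{i\le n}$ is thus proportional to
$$\prod_jI_j\cdot\mathbf E_\xi\Big[\prod_{i\ \rm masked}\{1+G_\delta(x_i,\xi)\}\prod_{i=1}^n\pi\big(y_i\,|\,m_\xi(x_i)+a_i\delta(x_i)\big)\Big]. \tag{5.9}$$

*Step 4: integrating out the private bumps.* Consider a masked patient $i$ with $x_i\in O_j$. Let $\mathcal J_i$ consist of $j$ and all $j'$ with $l(j')>l(j)$ and $x_i\in Q_{j'}^+$. Since $r_{l+1}\le r_l/3$, each of these enlarged cubes lies in $Q_j^+$, and so contains no other covariate.

A patient's factors in (5.9) involve only bumps whose enlarged cubes contain that patient's covariate. Hence the sets $\mathcal J_i$ are disjoint, and the variables indexed by $\mathcal J_i$ occur only in the factors of patient $i$.

We integrate these variables out, one masked patient at a time. Each $\pi(y|\cdot)$ is a linear combination of $1$ and the functions $F(\cdot-\alpha_i)$. By (5.5), we may therefore remove the weight $1+G_\delta$ and replace $\delta(x_i)$ by $\delta^\circ(x_i)$.

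It follows that, on $\mathcal E$, $\mathbb P_\delta$ is a constant multiple of the law $\mathbb Q_\delta$ defined as follows. Draw $(f,m_\xi)$ from the prior proportional to $(\int\tilde f)^n\,d\Pi_0$, which does not depend on $\delta$. Draw the covariates and treatments. Then generate the outcomes with interaction $\delta^\circ$ for masked patients and $\delta$ for exposed patients.

The two laws have the same conditional distribution given $\mathcal E$. By (5.8),
$$\operatorname{TV}(\mathbb P_\delta,\mathbb Q_\delta)\le C/n.$$

*Step 5: counting the exposed patients.* Revealing $(f,m_\xi)$ can only increase the Kullback–Leibler divergence. The outcome probabilities are Lipschitz in $\delta$ and bounded below. Given $f$, a patient in layer $l$ is exposed with probability at most $n\bar f(3r_l)^p$. Therefore
$$\operatorname{KL}(\mathbb Q_\delta,\mathbb Q_{\delta'})\le C\,\mathbf E\sum_{i\ \rm exposed}(\delta-\delta')^2(X_i)\le Cn\int e\,(\delta-\delta')^2dx.$$
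Pinsker's inequality and the triangle inequality give (3.2). □

#### Proof of the lower bounds in Theorems 1 and 3

Suppose that $\delta\ge h/2$ and $\delta'\le-h/2$ on a set $\mathcal K$, and let $\mathbb P,\mathbb P'$ be the corresponding data laws. Applying the two-point testing bound at each $x$ gives, for every estimated rule,
$$\mathbf E_{\mathbb P}\!\int_{\mathcal K}|\delta|\,\mathbb I(\hat d\ne1)+\mathbf E_{\mathbb P'}\!\int_{\mathcal K}|\delta'|\,\mathbb I(\hat d\ne-1)\ge\frac h2|\mathcal K|\{1-\operatorname{TV}(\mathbb P,\mathbb P')\}. \tag{5.10}$$
The constants in (2.2) are uniform in $(f,m)$, so we may use this bound with mixture laws.

Suppose first that $k\gamma/p$ is below the relevant threshold, which is $1/2$ in Theorem 1 and $(s-1)/(2s+p)$ in Theorem 3. Take $\varepsilon$ so small that $\nu'=(1+\varepsilon)k\gamma/p$ is also below it. For $b\ge1/n$, apply Theorem 4 with
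$$L=\lceil1/\varepsilon\rceil,\qquad u_l=bn^{l\varepsilon},\qquad r_l^p=n^{-1-l\varepsilon}.$$
On layer $l$,
$$|x_1|r_l^{k\gamma}\ge bn^{-\nu'}n^{(l-1)\varepsilon(1-k\gamma/p)}\ge bn^{-\nu'}.$$
Thus (3.1) holds whenever $\|\delta-\delta^\circ\|_\infty\le c_*bn^{-\nu'}$. Also,
$$\int_{-1}^1e\,dx_1\le2b+2\sum_lu_l\,nr_l^p=2(L+1)b. \tag{5.11}$$

*Linear rules.* Take $b=n^{-(1-2\nu')/3}$, $h=c_0bn^{-\nu'}$ and $\mathcal F=\{\delta^\circ+h,\delta^\circ-h\}$. Then $nbh^2=c_0^2$. For small $c_0$, (3.2) and (5.11) show that the total variation distance is at most $1/2$. Using (5.10) with $\mathcal K=\{|x_1|\le h/(2\tau)\}$ gives
$$\mathfrak R_n(\mathcal P_{\rm lin})\ge ch^2\ge c_\varepsilon n^{-2(1+\nu')/3}.$$

*Nonlinear rules.* Take $w\asymp n^{-(1+\nu')/(3s+p-1)}$, $b=w^sn^{\nu'}$ and $h=c_0w^s$. Let $\varphi$ be a smooth function with values in $[0,1]$, supported in $(-\frac12,\frac12)^p$ and equal to one on $[-\frac14,\frac14]^p$. Assign a sign $v_Q$ to each column, and put
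$$\delta_v(x)=\delta^\circ(x)+h\sum_Qv_Q\,\varphi\big(x_1/w,\ (x'-x_Q)/w\big).$$
For small $c_0$, these interactions satisfy the conditions of $\mathcal P_s$. Since $r_1=o(w)$, they have a bounded number of restrictions to any cube of side $r_1$.

If $v$ and $v'$ differ in one column, (5.11) gives
$$n\int e\,(\delta_v-\delta_{v'})^2dx\le Cnbw^{p-1}h^2\le Cc_0^2.$$
Their total variation distance is then at most $1/2$ for small $c_0$. In each column, apply (5.10) with $\mathcal K=\{|x_1|\le h/(2\tau),\ \|x'-x_Q\|_\infty\le w/4\}$. Averaging over $v$ and summing over the columns gives
$$\mathfrak R_n(\mathcal P_s)\ge ch^2\ge c_\varepsilon n^{-2s(1+\nu')/(3s+p-1)}.$$
Since $\varepsilon$ can be arbitrarily small, this proves both lower bounds below the thresholds.

Finally, for any $\gamma$, take $m=0$ and $f$ uniform. The divergence between two data laws is then at most $Cn\int(\delta-\delta')^2$. Use the same families, with $h=c_0n^{-1/2}$ in the linear case and $w\asymp n^{-1/(2s+p)}$ in the nonlinear case. They give the lower bounds $c/n$ and $cn^{-2s/(2s+p)}$. These match the upper bounds at and above the thresholds, which also completes the two equivalences. □

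#### Proof of Theorem 2

In Theorem 4, take $L=1$, $u_0=0$, $u_1=1$ and $r_1=n^{-2/(p+2k\gamma)}$. Since $2k\gamma<p$, we have $r_1^p=n^{-1-\varepsilon}$ for some $\varepsilon>0$.

Let $\mathcal F=\{\tau x_1,(\tau+h)x_1\}$ with $h=c_0r_1^{k\gamma}$. Condition (3.1) holds for $c_0\le c_*$, and
$$n\int e\,h^2x_1^2\,dx\le Cn^2r_1^ph^2=Cc_0^2.$$
For small $c_0$, the two mixture laws are within total variation distance $1/2$. Their coefficient vectors differ by $h$, so Le Cam's two-point bound gives a mean squared error of at least $ch^2$. □
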